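\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,dsfont}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sem}{\mathrm{Sem}}
\newcommand{\Perr}{P^{\mathrm{max}}_{\mathrm{error}}}

\begin{document}

\title{A Short Proof of Derandomization for the Binary Adversarial Wiretap Channel of Type II}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
On the binary adversarial wiretap channel of type II, an adversary sees $rn$ of the $n$ transmitted bits and then flips up to $pn$ bits, where $p\le 1/2$. Ruzomberka, Nikbakht, Brinton, Love and Poor showed that pseudolinear codes, which are described by $O(n^2)$ bits, achieve reliability and semantic secrecy at every positive rate below $1-H_2(p)-r$, where $H_2$ is the binary entropy function. Their proof combines a soft-covering lemma with a reliability theorem that is the subject of a separate paper. We give a self-contained proof in which each of these ingredients is replaced by a short moment calculation, and Markov's inequality is the only tail bound. The proof applies to any random code with uniform, $k$-wise independent codewords, once $k$ exceeds a constant that depends only on the gap between the rate and $1-H_2(p)-r$. In particular, a seed of $O(n)$ bits suffices at the same rates.
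\end{abstract}

\section{Introduction}

Suppose that Alice sends a message to Bob by encoding it into $n$ bits. An adversary, who knows the code and has unlimited computing power, inspects $rn$ positions of its choice. It then uses what it has seen to select at most $pn$ positions to flip, where $p\in[0,1/2]$. A good code must offer two guarantees against every such attack:
\begin{enumerate}
\item (\textit{Reliability}) Whichever message is sent, Bob is unlikely to decode it incorrectly.
\item (\textit{Secrecy}) However the message is distributed, the inspected bits reveal almost nothing about it.
\end{enumerate}
This model is the binary adversarial wiretap channel of type II, or $(p,r)$-AWTC II \cite{OW,WSN}.

Wang \cite{Wang} proved that a code with mutually independent random codewords provides both guarantees at any rate $R$ with
\begin{equation}\label{eq:rate}
0<R<1-H_2(p)-r .
\end{equation}
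Such a code takes exponentially many bits to write down. The main theorem of Ruzomberka, Nikbakht, Brinton, Love and Poor \cite[Theorem 2]{RNBLP} reaches the same rates with the \textit{pseudolinear codes} of Guruswami and Indyk \cite{GI}, which take only $O(n^2)$ bits.

The proof in \cite{RNBLP} has two parts. Secrecy comes from a soft-covering lemma, which is proved with a typical-set decomposition, a R\'enyi divergence estimate and two cited tail inequalities. Reliability is imported from \cite{RNBP}. The obstacle there is that conditioning on the set of codewords that agree with the adversary's observation can destroy $k$-wise independence. To get around it, \cite{RNBP} conditions on part of the generator matrix, covers all pairs of codewords by $O(n)$ bipartitions, and develops a concentration inequality for variables that are ``$k$-wise independent over every forest.''

In this paper, we prove the full theorem of \cite{RNBLP}, reliability included, without any of these tools. Our approach is to never condition on the adversary's observation. We make the observation part of the event being counted, and we bound the moments of the count one factor at a time. Each step conditions on at most $k-2$ codewords and examines two more, which is exactly what $k$-wise independence allows. For secrecy, the observation is a substring of the codeword, so it is enough to count the keys that produce each substring.

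\section{Preliminaries, Results \& Related Work}

\subsection{Notation}

Sequences are written in bold and are added modulo $2$. The restriction of $\bm{x}$ to a coordinate set $\mathcal{S}$ is $\bm{x}_{\mathcal{S}}$, and $d_H$ is the Hamming distance. We write $\mathcal{C}_n$ for a fixed code and $\mathscr{C}_n$ for a random one. Mutual information $I$ and relative entropy $D$ are measured in bits. Let $\mathscr{S}$ be the family of subsets of $\{1,\dots,n\}$ of size $rn$, and let $\mathcal{B}$ be the set of $n$-bit sequences of weight at most $pn$. We use the standard estimate $|\mathcal{B}|\le 2^{H_2(p)n}$ for $p\in[0,1/2]$. We take $Rn$, $R'n$ and $rn$ to be integers; rounding is dealt with in Section~\ref{sec:pl}.

\subsection{Setup}

The model is that of \cite{RNBLP}.

\textit{Code:} Let $\mathcal{M}=\{0,1\}^{Rn}$ be the message set, $\mathcal{W}=\{0,1\}^{R'n}$ the key set, and $\mathcal{U}=\mathcal{M}\times\mathcal{W}$. An $[n,Rn,R'n]$ code assigns a codeword $\bm{x}(u)\in\{0,1\}^n$ to each index $u\in\mathcal{U}$. A random code is \textit{$k$-wise uniform} if the codewords at any $k$ or fewer distinct indices are independent and uniform on $\{0,1\}^n$.

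\textit{Encoding/Decoding:} To send $M$, Alice draws a private key $W$, uniform on $\mathcal{W}$ and independent of $M$, and transmits $\bm{x}(M,W)$. Bob finds the index whose codeword is nearest to the received sequence, breaking ties by a fixed order on $\mathcal{U}$. He outputs the message part $\widehat{M}$ of that index.

\textit{The AWTC II:} The adversary picks $\mathcal{S}\in\mathscr{S}$, observes $\bm{Z}=\bm{x}(M,W)_{\mathcal{S}}$, and then picks $\bm{e}\in\mathcal{B}$. Bob receives $\bm{x}(M,W)+\bm{e}$. Both choices may be randomized and may depend on the code.

\textit{Secrecy:} The semantic leakage $\Sem(\mathcal{C}_n)$ is the maximum of $I(M;\bm{Z})$ over all message distributions $P_M$ and all $\mathcal{S}\in\mathscr{S}$. A family of codes is \textit{semantically-secret} if its leakage is $2^{-\Omega(n)}$.

\textit{Reliability:} The error probability $\Perr(\mathcal{C}_n)$ is the maximum of $\mathbb{P}(\widehat{M}\ne m\mid M=m)$ over all messages $m$ and all adversaries. A family of codes is \textit{reliable} if its error probability tends to $0$.

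\subsection{Results}

We begin with a finite-blocklength bound that assumes no algebraic structure.

\begin{theorem}\label{thm:kwise}
Let $p\in[0,1/2]$, $r\in[0,1]$, $R,R'\ge0$ and $\epsilon>0$ satisfy
\begin{equation}\label{eq:slack}
R'\ge r+\epsilon,\qquad R+R'\le 1-H_2(p)-\epsilon .
\end{equation}
Let $k\ge2$ be even and set $\delta\triangleq k^2\,2^{-(\epsilon-4/k)n}$. If $\mathscr{C}_n$ is a $k$-wise uniform $[n,Rn,R'n]$ code, then with probability at least $1-2^{1-2\epsilon n}$,
\[
\Sem(\mathscr{C}_n)\le 2\delta\quad\text{and}\quad\Perr(\mathscr{C}_n)\le\delta .
\]
\end{theorem}

\begin{remark}
Identify $\{0,1\}^n$ with $\mathrm{GF}(2^n)$ and $\mathcal{U}$ with a subset of it. For independent uniform coefficients $a_0,\dots,a_{k-1}$, the code $\bm{x}(u)=\sum_{i<k}a_iu^i$ is $k$-wise uniform by polynomial interpolation \cite{Joffe}. Any rate in (\ref{eq:rate}) satisfies (\ref{eq:slack}) for some $R'$ and $\epsilon$. Fixing an even $k>4/\epsilon$, Theorem~\ref{thm:kwise} achieves that rate with a seed of $kn$ bits, compared with $O(kn^2)$ in \cite{RNBLP}.
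\end{remark}

Theorem~\ref{thm:kwise} is proved in Section~\ref{sec:proof} from the two moment bounds of Section~\ref{sec:moments}. Next, we recall the codes used in \cite{RNBLP}.

\begin{definition}[Pseudolinear Code \cite{GI,RNBLP}]\label{def:pl}
Let $H$ be a parity check matrix, with $\ell=O(k(R+R')n)$ rows, of a binary linear code of blocklength $|\mathcal{U}|-1$ and minimum distance at least $k+1$ (for example, a BCH code). Label the rows of $H^T$ as $\bm{h}(u)$ for $u\in\mathcal{U}\setminus\{0\}$, and put $\bm{h}(0)=\bm{0}$. An $[n,Rn,R'n,k]$ pseudolinear code is a code of the form
\[
\bm{x}(u)=\bm{h}(u)G,\qquad G\in\{0,1\}^{\ell\times n}.
\]
\end{definition}

The following is \cite[Theorem 2]{RNBLP}, with an explicit bound on $k$. We deduce it from Theorem~\ref{thm:kwise} in Section~\ref{sec:pl}.

\begin{theorem}\label{thm:pl}
Let $p\in[0,1/2]$, $r\in[0,1]$ and $R>0$, and suppose that $g\triangleq 1-H_2(p)-r-R>0$. Set $R'=r+g/2$ and fix any integer $k>1+8/g$. Then some family of $[n,Rn,R'n,k]$ pseudolinear codes is reliable and semantically-secret over the $(p,r)$-AWTC II. Indeed, for any $H$ as in Definition~\ref{def:pl}, a uniformly random $G$ gives leakage and error probability $2^{-\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.
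\end{theorem}

\subsection{Related Work}

\textit{Proofs for the AWTC II:} The closest works are \cite{RNBLP} and \cite{RNBP}. A journal version of \cite{RNBLP} has also appeared \cite{RNBLPj}. To our knowledge it rests on the same two ingredients, but we have not had access to its full text, and our comparisons are with \cite{RNBLP,RNBP}. For mutually independent codewords, Wang \cite{Wang} uses the soft-covering lemma of Goldfeld, Cuff and Permuter \cite{GCP} and the list-decoding approach of Dey, Jaggi and Langberg \cite{DJL}.

We keep two elementary reductions from this literature and prove both below. The first bounds the leakage by the largest relative entropy to the uniform distribution \cite{GCP,Wang,RNBLP}. The second bounds the error probability by counting confusable codewords for each fixed error sequence. It appears in Langberg \cite{Langberg}, and with a count of pairs in \cite{RNBP}. The main simplification lies in how we bound that count (Lemma~\ref{lem:T}). It shows that the pseudolinear structure, on which the reliability analysis of \cite{RNBLP,RNBP} depends, is not needed.

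\textit{Moment Methods:} Lemma~\ref{lem:N} is the usual even-moment estimate behind tail bounds under limited independence \cite{BR,SSS}. Such tail bounds are used inside the soft-covering lemma of \cite{RNBLP}, and combining them with a union bound is familiar from randomness extraction \cite{TV}. The factor-by-factor induction in Lemma~\ref{lem:T} follows the method of Janson, Oleszkiewicz and Ruci\'nski for subgraph counts \cite{JOR}; see also \cite{JR}. The random shift in Section~\ref{sec:pl} is the classical coset code device \cite{Gallager}.

\section{Two Moment Bounds for $k$-wise Independent Codewords}\label{sec:moments}

\textit{Setup:} Here and in Section~\ref{sec:proof}, we assume the hypotheses of Theorem~\ref{thm:kwise}. Put
\[
\mu\triangleq|\mathcal{W}|2^{-rn},\qquad \beta\triangleq|\mathcal{B}|2^{-n},\qquad \eta\triangleq2^{-\epsilon n}.
\]
The two conditions in (\ref{eq:slack}) give
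\begin{equation}\label{eq:eta}
1/\mu\le\eta\qquad\text{and}\qquad|\mathcal{U}|\beta\le\eta .
\end{equation}

Fix $m\in\mathcal{M}$, $\mathcal{S}\in\mathscr{S}$, $\bm{z}\in\{0,1\}^{rn}$ and $\bm{e}\in\mathcal{B}$. We study two counts. The first, $N=N(m,\mathcal{S},\bm{z})$, is the number of keys $w$ with $\bm{x}(m,w)_{\mathcal{S}}=\bm{z}$. The second, $T=T(m,\mathcal{S},\bm{z},\bm{e})$, is the number of \textit{confusable pairs}. These are the pairs $(u,v)$ with $u\in\{m\}\times\mathcal{W}$ and $v\in\mathcal{U}\setminus\{u\}$ such that
\begin{equation}\label{eq:conf}
\bm{x}(u)_{\mathcal{S}}=\bm{z}\quad\text{and}\quad d_H\big(\bm{x}(u)+\bm{e},\bm{x}(v)\big)\le pn .
\end{equation}

\begin{lemma}\label{lem:N}
$\E\big[(N/\mu-1)^k\big]\le(k^2\eta)^{k/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:N}]
Write $N-\mu=\sum_{w}Y_w$, where $Y_w=\mathds{1}\{\bm{x}(m,w)_{\mathcal{S}}=\bm{z}\}-2^{-rn}$. The $Y_w$ are $k$-wise independent with mean zero. Since $|Y_w|\le1$, we have $|\E[Y_w^i]|\le\E[Y_w^2]\le2^{-rn}$ for all $i\ge2$.

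Expand $\E[(N-\mu)^k]$ into terms $\E[Y_{w_1}\cdots Y_{w_k}]$. Group the terms by the partition of $\{1,\dots,k\}$ that records which keys are equal; there are at most $k^k$ partitions. If a partition has a block of size one, its terms vanish. Otherwise it has $j\le k/2$ blocks, and its terms sum to at most $|\mathcal{W}|^j2^{-jrn}=\mu^j\le\mu^{k/2}$. Hence $\E[(N-\mu)^k]\le k^k\mu^{k/2}$. Divide by $\mu^k$ and use $1/\mu\le\eta$.
\end{proof}

\begin{lemma}\label{lem:T}
$\E\big[(T/\mu)^{k/2}\big]\le(k^2\eta)^{k/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:T}]
Condition on the codewords indexed by a fixed set $\mathcal{J}\subseteq\mathcal{U}$ of size $s\le k-2$. Any one or two further codewords remain independent and uniform. Split the conditional expectation of $T$ according to how many of $u,v$ lie in $\mathcal{J}$.
\begin{itemize}
\item \textit{Neither.} There are at most $|\mathcal{W}||\mathcal{U}|$ such pairs, and each satisfies (\ref{eq:conf}) with probability $2^{-rn}\beta$.
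\item \textit{Exactly one.} There are at most $2s|\mathcal{U}|$ such pairs. Each satisfies (\ref{eq:conf}) with probability at most $\beta$, because its free codeword must fall in a given ball of radius $pn$.
\item \textit{Both.} There are at most $s^2$ such pairs.
\end{itemize}
Adding the three contributions,
\begin{equation}\label{eq:cond}
\E\big[T\,\big|\,(\bm{x}(u))_{u\in\mathcal{J}}\big]
\stackrel{(\text{a})}{\le}\mu\eta+2s+s^2
\stackrel{(\text{b})}{\le}k^2\mu\eta ,
\end{equation}
where (a) uses $|\mathcal{U}|\beta\le\eta\le1$, and (b) uses $\mu\eta\ge1$ and $(1+s)^2\le k^2$.

Now let $0\le j<k/2$. Since $T$ is a sum of indicators of the events (\ref{eq:conf}), $T^j$ is a sum of products of $j$ such indicators. Each product $F$ is non-negative and is determined by the codewords at a fixed set of at most $2j\le k-2$ indices. So (\ref{eq:cond}) gives $\E[FT]\le k^2\mu\eta\,\E[F]$. Summing over the products,
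\[
\E[T^{j+1}]\le k^2\mu\eta\,\E[T^j].
\]
By induction, $\E[T^{k/2}]\le(k^2\mu\eta)^{k/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:kwise}}\label{sec:proof}

\textit{Setup:} Call a code \textit{good} if, for every $(m,\mathcal{S},\bm{z},\bm{e})$,
\begin{equation}\label{eq:good}
(N/\mu-1)^2\le\delta\qquad\text{and}\qquad T/\mu\le\delta .
\end{equation}
We check that a good code $\mathcal{C}_n$ meets both bounds of the theorem, and then that $\mathscr{C}_n$ is good with the stated probability.

\subsection{Secrecy Analysis}

Fix $\mathcal{S}$. Let $Q$ be the uniform distribution on $\{0,1\}^{rn}$ and let $P_m$ be the distribution of $\bm{Z}$ given $M=m$. The ratio $L(\bm{z})\triangleq P_m(\bm{z})/Q(\bm{z})$ equals $N(m,\mathcal{S},\bm{z})/\mu$. Therefore
\begin{align*}
D(P_m\|Q)&=\frac{\E_Q[L\ln L]}{\ln2}
\stackrel{(\text{c})}{\le}\frac{\E_Q[L(L-1)]}{\ln 2}\\
&\stackrel{(\text{d})}{=}\frac{\E_Q[(L-1)^2]}{\ln2}\le2\delta ,
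\end{align*}
where (c) uses $a\ln a\le a(a-1)$ for $a\ge0$, and (d) uses $\E_Q[L]=1$. For any message distribution $P_M$,
\[
I(M;\bm{Z})=\sum_m P_M(m)D(P_m\|Q)-D(P_{\bm{Z}}\|Q)\le2\delta .
\]
Thus $\Sem(\mathcal{C}_n)\le2\delta$.

\subsection{Reliability Analysis}

Fix the message $m$. A randomized adversary is a mixture of deterministic ones, so we may also fix the set $\mathcal{S}$ and the rule $\bm{z}\mapsto\bm{e}(\bm{z})\in\mathcal{B}$.

Suppose that a key $w$ yields the observation $\bm{z}$ and leads to a decoding error, and put $u=(m,w)$. Then Bob selected an index $v\ne u$ whose codeword is at least as close to $\bm{x}(u)+\bm{e}(\bm{z})$ as $\bm{x}(u)$ is. That distance is at most $pn$, so $(u,v)$ is counted by $T(m,\mathcal{S},\bm{z},\bm{e}(\bm{z}))$. Distinct keys give distinct pairs. The probability of error is therefore at most
\[
\frac{1}{|\mathcal{W}|}\sum_{\bm{z}}T\big(m,\mathcal{S},\bm{z},\bm{e}(\bm{z})\big)\le\frac{2^{rn}\mu\delta}{|\mathcal{W}|}=\delta .
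\]
Thus $\Perr(\mathcal{C}_n)\le\delta$.

\subsection{Combining Secrecy and Reliability Analysis}

The two quantities bounded in (\ref{eq:good}) are non-negative. By Lemmas~\ref{lem:N} and~\ref{lem:T}, each has $(k/2)$-th moment at most $(k^2\eta)^{k/2}$. By Markov's inequality, each exceeds $\delta$ with probability at most
\[
(k^2\eta/\delta)^{k/2}=2^{-2n}.
\]
By (\ref{eq:slack}), the number of tuples $(m,\mathcal{S},\bm{z},\bm{e})$ is at most
\[
2^{Rn}\cdot2^n\cdot2^{rn}\cdot2^{H_2(p)n}\le2^{(2-2\epsilon)n}.
\]
A union bound shows that $\mathscr{C}_n$ fails to be good with probability at most $2^{1-2\epsilon n}$. This proves Theorem~\ref{thm:kwise}.\hfill$\square$

\section{Proof of Theorem \ref{thm:pl}}\label{sec:pl}

\textit{Code Distribution:} Fix $H$ and draw $G$ uniformly. The resulting code is not quite $k$-wise uniform, since $\bm{x}(0)=\bm{0}$. For the analysis only, draw an independent uniform $\bm{b}\in\{0,1\}^n$ and consider the shifted code
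\[
\bm{x}(u)+\bm{b}=\begin{bmatrix}\bm{h}(u)&1\end{bmatrix}\begin{bmatrix}G\\ \bm{b}\end{bmatrix}.
\]
Any $k$ or fewer of the vectors $[\,\bm{h}(u)\ \ 1\,]$ are linearly independent. To see this, consider a linear relation among them. The minimum distance condition on $H$ forces the coefficient of every $u\ne0$ to vanish, and the last coordinate then forces the same for $u=0$. The corresponding shifted codewords are thus the image of $(G,\bm{b})$ under a surjective linear map. Hence the shifted code is $k$-wise uniform.

Shifting by any fixed $\bm{b}$ only relabels the observation $\bm{z}$ as $\bm{z}+\bm{b}_{\mathcal{S}}$, and it preserves every distance that Bob computes. The shifted and unshifted codes therefore have the same leakage and the same error probability.

\textit{Choice of Parameters:} With $R'=r+g/2$, condition (\ref{eq:slack}) holds for $\epsilon=g/2$. Let $k'$ be the even member of $\{k-1,k\}$, so that $k'>8/g=4/\epsilon$. Apply Theorem~\ref{thm:kwise} to the shifted code, with $k'$ in place of $k$. With probability at least $1-2^{1-gn}$ over $G$, the leakage and the error probability of the pseudolinear code are both at most
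\[
2k^2\,2^{-(\epsilon-4/k')n}=2^{-\Omega(n)}.
\]
If $Rn$, $R'n$ or $rn$ is not an integer, round the first two up and the third down. For large $n$, condition (\ref{eq:slack}) then holds with $\epsilon-2/n$, which changes the last bound and the failure probability only by constant factors. Choosing one successful $G$ for each large $n$ gives the required family.\hfill$\square$

\section{Conclusion}

We gave a self-contained proof that pseudolinear codes achieve reliability and semantic secrecy over the binary $(p,r)$-AWTC II at every rate in (\ref{eq:rate}). The proof bounds the moments of two counts and uses only $k$-wise uniformity, so it also covers codes with a seed of linear length. The codes are still chosen at random, and Bob still decodes by exhaustive search. Our argument gives neither an explicit seed nor an efficient decoder.

\end{document}
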